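# Approximating Shortest Bases of the Cycle Lattice for Cyclic Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle formulation of the periodic event scheduling problem has one integer variable for each member of a basis of the cycle lattice, that is, of the integer circulations of the constraint graph. Short bases are preferred in practice. For a nonnegatively weighted graph with cyclomatic number $k$, the best approximation ratio known to us is $O(\log k)$.

We give a randomized polynomial-time algorithm with ratio $O(\sqrt{\log k}\,(\log\log k)^{3/2})$. The members of its basis are integer circulations. This is all that the formulation requires, but they need not be simple cycles. The algorithm has two parts. First, we deterministically compute a set of simple cycles that generates the lattice and whose weight is within $O(\sqrt{\log k\log\log k})$ of the minimum. Second, we show that every lattice of rank $k$, in every norm, has a basis whose total length is $O(\log\log k)$ times that of any generating set. For general lattices, this last factor is best possible.

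## 1 Introduction and Scope

Periodic timetables are commonly computed from the periodic event scheduling problem (PESP) of Serafini and Ukovich [17]. For large instances, the preferred mixed-integer program is the cycle formulation, see van Lieshout and Lindner [10]. It needs a description of the cycle space of the constraint graph over the integers.

Liebchen [9] showed that a basis over a field does not suffice here, and that short integral bases speed up the solver considerably. He asked how hard it is to minimize over integral cycle bases, and whether lattice reduction can be adapted to their total weight. We take up the lattice approach.

**Related Work.** Over a field, minimum cycle bases can be computed in polynomial time (Horton [6], Kavitha et al. [7]). Riccardi and Lindner [14] report that the integral case is open. Rizzi [15] efficiently constructs an integral basis of weight $O(W\log k)$, where $W$ is the total weight of the arcs that lie on cycles. See also Knauer [8] for a bound on congestion. Since $W$ is a lower bound, Rizzi's algorithm has ratio $O(\log k)$. Comparison with $W$ cannot give more, as cubic graphs of logarithmic girth show. We know of no better ratio, even if circulations or redundant cycles are admitted.

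A generating set of a lattice need not contain a basis. Conway and Sloane [2] found a lattice that is generated by its minimal vectors but has no basis of minimal vectors, see also Martinet and Schürmann [11]. The standard remedy is rounding ([12]). In a general norm, it bounds the loss in total length only by a factor of order $k$.

**Contribution and Scope.** Theorem 1 approximates the lightest set of simple cycles that generates the cycle lattice within $O(\sqrt{\log k\log\log k})$. Such a set has to span the cycle space modulo every prime. We serve the small primes by a covering algorithm. The large primes are cheap, because they contribute much to a determinant that we can bound at every length scale.

Theorem 2 turns a generating set of any lattice into a basis, at a loss of $O(\log\log k)$ in total length. Theorem 4 shows that this loss cannot be avoided in general lattices.

Together, Theorems 1 and 2 give our main result, Theorem 3. It supplies a PESP formulation with exactly $k$ integer variables whose weight is within $O(\sqrt{\log k}\,(\log\log k)^{3/2})$ of that of every integral cycle basis, and indeed of every basis of the lattice. The members of this basis need not be simple cycles. We do not improve the ratio when both simplicity and cardinality $k$ are demanded of the output.

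Several tools are borrowed. Section 3 uses Horton's cycles [6], tree embeddings [5], and Wolsey's analysis of greedy covering [19]. The random combinations in Section 4 are modeled on the sparse preconditioners of Wiedemann [18] and of Cheung et al. [1], and on the perturbations of Eberly et al. [3]. Lemma 8 uses the idea of Ekedahl's sieve [4].

## 2 Periodic Scheduling and the Cycle Lattice

A PESP instance has a connected digraph $D=(V,A)$, bounds $\ell\le u$ on the arcs, and a period $T$. A vector $x\in\mathbb R^A$ is a *periodic tension* if some $\pi\in\mathbb R^V$ satisfies $x_a\equiv\pi_j-\pi_i \pmod T$ for all $a=(i,j)$. One looks for a periodic tension with $\ell\le x\le u$.

**Definition 1 (Cycle Lattice).** *The cycle lattice $\Lambda(D)\subseteq\mathbb Z^A$ consists of the integer circulations of $D$, with entries of either sign. Its rank is $k=|A|-|V|+1$. A cycle is the incidence vector of a simple oriented cycle.*

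We work with finite lists of vectors, and $\langle F\rangle$ denotes the lattice generated by a list $F$. The following is the usual cycle periodicity property, stated for circulations.

**Proposition 1.** *For a list $F$ in $\Lambda(D)$, the conditions $z^tx\in T\mathbb Z$, $z\in F$, characterize the periodic tensions if and only if $\langle F\rangle=\Lambda(D)$.*

*Proof.* A periodic tension satisfies the condition for all $z\in\Lambda(D)$. If $F$ generates, its conditions imply those for the fundamental cycles of a spanning tree, and $\pi$ can be defined along that tree. Otherwise, some linear functional takes values in $T\mathbb Z$ on $\langle F\rangle$ but not on $\Lambda(D)$. It is represented by a vector $x$ that is not a periodic tension. ∎

Hence, every basis of $\Lambda(D)$ gives a formulation with $k$ integer variables $z^tx/T$.

**Objective Function.** Given rational weights $w\ge0$, put $\|z\|=\sum_a w_a|z_a|$. The *weight* of a list is $w(F)=\sum_{z\in F}\|z\|$. For $w=u-\ell$, this is the linearized objective of [9]. The variable of $z$ then has at most $1+\|z\|/T$ values. So the width of a basis $B$, which is the product of the numbers of values, is at most $(1+w(B)/(kT))^k$.

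Let $\mathrm{OPT}$ be the least weight of a generating list of cycles. An integer circulation decomposes into cycles without cancellation, and this preserves weight. Therefore $\mathrm{OPT}$ is a lower bound for *every* generating list of circulations. In particular, it is a lower bound for every basis of $\Lambda(D)$ and every integral cycle basis.

**Ranks Modulo Primes.** Let $F$ be a list in a lattice $M$ of rank $n$. We write $\mathrm{rk}_pF$ for its rank in $M/pM$ and $\mathrm{rk}_0F$ for its rational rank. For $p$ prime or zero, put
$$\mathrm{def}_pF=n-\mathrm{rk}_pF,\qquad \mathrm{nul}_pF=|F|-\mathrm{rk}_pF .$$
A list is *primitive* if it extends to a basis of $M$. The next facts can be read off the Smith normal form.

**Lemma 1.** *$F$ generates $M$ if and only if $\mathrm{def}_pF=0$ for all primes $p$. It is primitive if and only if $\mathrm{nul}_pF=0$ for all primes $p$. If the index $[M:\langle F\rangle]$ is finite, it is divisible by $\prod_p p^{\mathrm{def}_pF}$.*

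We also use the *exchange property*: if a member of a vector space basis is a sum of vectors, then one of the summands can take its place.

**Normalization.** Contracting bridges and suppressing vertices of degree two preserves the cycles and their weights. We may thus assume $|A|\le3k$ and $W:=\sum_aw_a\le\mathrm{OPT}$. A fundamental basis weighs at most $kW$, so we may also assume that $W>0$ and that $k$ exceeds any fixed constant.

Any $k$ independent cycles generate a sublattice of index at most $k!$. Hence, every generating list of cycles can be pruned to one with at most $k+\log k!\le k^2$ members. Here and below, $\log$ has base two.

Now add $W/k^3$ to every weight. This increases $\mathrm{OPT}$ by at most $3W$, hence by a factor of at most four. Afterwards, every cycle weighs at most $2W$, and so
$$w_a\ge w(F)/k^6\quad\text{for all arcs }a\text{ and all lists }F\text{ of at most }k^2\text{ cycles.}\tag{1}$$
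We assume this normalization throughout.

## 3 Short Generating Sets of Cycles

Distances refer to the underlying undirected graph. For every vertex $v$, fix a shortest path tree $H_v$. For an arc $a=(x,y)\notin H_v$, let $C_{v,a}$ be its fundamental cycle. For all $z\in\Lambda(D)$, we have
$$z=\sum_{a\notin H_v}z_aC_{v,a},\qquad \|C_{v,a}\|\le \mathrm{dist}(v,x)+w_a+\mathrm{dist}(y,v).\tag{2}$$
Let $\mathcal H$ be the set of all these cycles, and let $\mathcal H_t$ contain those of norm at most $t$.

If $z$ is a cycle through $v$, then all cycles occurring in (2) have norm at most $\|z\|$. By the exchange property, $\mathcal H$ contains a rational basis of weight at most $\mathrm{OPT}$. The matroid greedy algorithm finds one, which we call $F_0$.

**The Index at All Scales.** We first bound how far $F_0$ is from generating the lattice. We use the theorem of Fakcharoenphol et al. [5]: for every metric $\mathrm{dist}$ on $n$ points, there is a random ultrametric $\rho\ge\mathrm{dist}$ with $\mathbb E\rho(x,y)=O(\log n)\,\mathrm{dist}(x,y)$ for all $x,y$.

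**Lemma 2.** *Let $I(t)=[\Lambda(D):\langle F_0\cup\mathcal H_t\rangle]$. Then $\int_0^\infty\log I(t)\,dt=O(\log k)\,w(F_0)$.*

*Proof.* Let $c_a\ge1$ be the number of cycles of $F_0$ that use $a$. For $a=(x,y)$, put $m_a=\max\{w_a,\rho(x,y)\}$, and let $A_t=\{a:m_a\le t\}$.

Since $\rho$ is an ultrametric, any two vertices in the same component of $(V,A_t)$ have distance at most $t$. Apply (2) to each component, with $v$ chosen in that component. It follows that every integer circulation supported on $A_t$ lies in $\langle\mathcal H_{3t}\rangle$.

Let $\psi$ delete the coordinates in $A_t$. By the above, $I(3t)\le[\psi\Lambda(D):\langle\psi F_0\rangle]$. This index is at most the absolute value of any nonzero minor of maximum order of the matrix $\psi F_0$. The row of arc $a$ has $\ell_1$-norm $c_a$, so $I(3t)\le\prod_{a\notin A_t}c_a$. Integration gives
$$\int_0^\infty\log I(t)\,dt\le3\sum_am_a\log c_a .$$
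Finally, $\mathbb E m_a=O(\log k)w_a$ and $\sum_aw_ac_a=w(F_0)$. ∎

**Cycles for Several Primes.** One cycle of an optimal solution may serve many primes, whereas the exchange property may select a different member of $\mathcal H$ for each of them. We therefore need a larger set of candidates.

Fix a shortest path between any two vertices. Let $\mathrm{sp}(x,y)=-\mathrm{sp}(y,x)$ be its signed incidence vector, with $\mathrm{sp}(x,x)=0$. A *quadrilateral* is a circulation
$$\mathrm{sp}(x,x')+e+\mathrm{sp}(y',y)-\mathrm{sp}(x,y),$$
where $e$ is the signed unit vector of an arc traversed from $x'$ to $y'$. There are $O(k^3)$ quadrilaterals.

**Lemma 3.** *Let $N$ be a power of two. There is a list $Q$ of quadrilaterals with $w(Q)\le2(\log N+1)\,\mathrm{OPT}$ and $\mathrm{def}_pQ=0$ for all primes $p\le N$.*

*Proof.* Regard a cycle $C$ as a path from one of its vertices to itself. Let $R$ be a nonempty subpath from $x$ to $y$. Choose an arc of $R$, traversed from $x'$ to $y'$, such that the parts $R'$ before it and $R''$ after it each have at most half the weight of $R$. Then
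$$R-\mathrm{sp}(x,y)=\tau+\bigl(R'-\mathrm{sp}(x,x')\bigr)+\bigl(R''-\mathrm{sp}(y',y)\bigr),$$
where $\tau$ is a quadrilateral with $\|\tau\|\le2\|R\|$. Recursion, starting with $R=C$, writes $C$ as a sum of quadrilaterals. We call them its *pieces*.

The subpaths at depth $i\ge0$ are arc-disjoint, and each weighs at most $2^{-i}\|C\|$. So the pieces at depths below $\log N$ weigh at most $2\|C\|\log N$ in total, and every other piece weighs at most $2\|C\|/N$. Thus, any $N$ pieces weigh at most $2(\log N+1)\|C\|$.

Now take an optimal generating list of cycles. For each prime $p\le N$, select from it a basis modulo $p$, and exchange the members one after another for one of their pieces. Let $Q$ consist of all pieces obtained. Every cycle contributes at most $N$ of them. ∎

**The Algorithm.** Put $N=2^{\lceil\sqrt{\log k/\log\log k}\,\rceil}$ and
$$\Phi(F)=\sum_{p\le N\text{ prime}}\ \int_0^\infty\mathrm{def}_p(F\cup\mathcal H_t)\,dt .$$
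The term of $p$ is the weight of a greedy completion of $F$ modulo $p$ by cycles of $\mathcal H$. Indeed, that completion adds exactly $\mathrm{def}_p(F\cup\mathcal H_t)$ cycles of norm greater than $t$.

1. Set $F:=F_0$.
2. While $\Phi(F)>w(F_0)$, add to $F$ a nonzero quadrilateral $\tau$ that maximizes $(\Phi(F)-\Phi(F\cup\{\tau\}))/\|\tau\|$.
3. For each prime $p\le N$, scan $\mathcal H$ by nondecreasing norm and add every cycle that raises $\mathrm{rk}_pF$.
4. Scan $\mathcal H$ once more in this order and add every cycle that is not in the current lattice $\langle F\rangle$.
5. Decompose the members of $F$ into cycles without cancellation, and prune to at most $k^2$ generators.

**Theorem 1.** *For every connected digraph with nonnegative rational weights, a list of simple cycles that generates $\Lambda(D)$ and has weight $O(\sqrt{\log k\log\log k})\,\mathrm{OPT}$ can be computed in deterministic polynomial time.*

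*Proof.* No quadrilateral is chosen twice, and lattice membership is decided by the Hermite normal form [16]. So the running time is polynomial. After Step 4, $F$ generates, because $\mathcal H$ does.

Take $Q$ from Lemma 3. Rank functions are submodular and $\Phi(F\cup Q)=0$. Hence,
$$\Phi(F)\le\sum_{\tau\in Q}\bigl(\Phi(F)-\Phi(F\cup\{\tau\})\bigr).$$
The quadrilateral $\tau$ chosen in Step 2 therefore multiplies $\Phi$ by at most $1-\|\tau\|/w(Q)$. In particular, $\|\tau\|\le w(Q)$. Lemmas 1 and 2 give $\Phi(F_0)=O(\log k)w(F_0)$. If Step 2 adds anything, then, counting its last iteration separately, it adds weight at most
$$w(Q)\Bigl(1+\ln\frac{\Phi(F_0)}{w(F_0)}\Bigr)=O(\log N\log\log k)\,\mathrm{OPT}.$$

Step 3 adds weight at most $\Phi(F)\le w(F_0)$. Afterwards, all prime factors of the index of $\langle F\rangle$ exceed $N$. Each addition in Step 4 thus divides the index by more than $N$. Once $\mathcal H_t$ has been scanned, the index is at most $I(t)$. So at most $\log I(t)/\log N$ of the added cycles have norm greater than $t$. By Lemma 2, Step 4 adds weight $O(\log k/\log N)\,\mathrm{OPT}$. Our choice of $N$ balances the two bounds. ∎

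## 4 From Generating Sets to Bases

In this section the norm is arbitrary. As before, $w(F)$ is the sum of the norms in $F$. All implied constants are absolute.

**Theorem 2.** *Let $\Lambda$ be a lattice of rank $k\ge4$ in a real normed space, generated by a list of weight at most $S$. Then $\Lambda$ has a basis of weight $O(S\log\log k)$.*

*If $\Lambda\subseteq\mathbb Z^m$ and the norm is a weighted $\ell_1$-norm whose weights are rational and at least $S/k^6$, then a Las Vegas algorithm finds such a basis from the generators in expected polynomial time.*

We build a primitive list $P$ in rounds. Each round makes the generators of $M=\Lambda/\langle P\rangle$ lighter. Vectors of $M$ are always given by representatives in $\Lambda$. Norms refer to these representatives, and ranks refer to $M$. Classical rounding supplies the last few vectors.

**Lemma 4.** *Suppose that $M$ has rank $c$ and is generated by a list of weight at most $S$. Then $P$ extends to a basis of $\Lambda$ of weight at most $w(P)+c\,(S+w(P))$.*

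*Proof.* Take generators $g_1,\dots,g_c$ that are independent in $M$. By the Hermite normal form, $M$ has a basis whose members are combinations of the $g_i$ with coefficients in $[0,1]$. Lift them to $\Lambda$, and subtract integer multiples of members of $P$ until the coefficients on $P$ also lie in $[0,1]$. ∎

With $P=\emptyset$, this settles bounded $k$, so let $k$ be large. Until the proof of Theorem 2, we assume that every nonzero vector of $\Lambda$ has norm at least $S/k^6$. All vectors that we construct before applying Lemma 4 will have norm at most $kS$.

Put $\omega=8k\log k$. Any $k$ independent vectors of norm at most $kS$ span a cross-polytope inside the ball of radius $kS$. Comparing volumes and applying Minkowski's first theorem, we find that the sublattice they generate has index at most $k!\,k^{7k}\le2^\omega$. If a list $F$ is rationally independent in $M$, we can extend $P\cup F$ by original generators to $k$ such vectors. Lemma 1 then gives
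$$\sum_{p\text{ prime}}\mathrm{nul}_pF\cdot\log p\le\omega.\tag{3}$$

**Random Combinations.** A *$(q,b)$-selector* is a random vector in $\{0,1\}^{qb}$. Its coordinates form $q$ groups of size $b$. Each group contains exactly one 1, placed uniformly and independently. Part 1 of the next lemma is Odlyzko's observation [13].

**Lemma 5.** *The following hold over every field.*

1. *Let $g_1,\dots,g_m$ have rank at least $c$ modulo a subspace $U$. Let $x_1,\dots,x_m$ be independent scalars, none of which takes any value with probability above $\alpha$. Then $\Pr[z+\sum x_jg_j\in U]\le\alpha^c$ for every $z$.*
2. *A $(q,b)$-selector lies in a given affine subspace of dimension less than $s$ with probability at most $(s/b)^q$.*

*Proof.* For Part 1, choose $c$ vectors that are independent modulo $U$ and fix all other coefficients. At most one choice of the remaining coefficients succeeds. For Part 2, project the subspace onto a group. The projection contains at most $s$ unit vectors, as these are affinely independent. ∎

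The next lemma compresses many generators into few. The one after it removes dependencies.

**Lemma 6.** *Let $G$ generate $M$, and let $Y$ be a rational basis in $M$. Draw independent $(q,b)$-selectors $x_g$, $g\in G$. Let $U$ consist of the $qb$ vectors $\sum_gx_{g,l}\,g$, so that $w(U)\le q\,w(G)$. There is a random sublist $G'$ of $G$ such that $Y\cup U\cup G'$ generates $M$ and, for every $g\in G$,*
$$\Pr[g\in G']\le\sum_{p\text{ prime}}(\mathrm{def}_pY/b)^q .$$

*Proof.* Fix a prime $p$, and let $r=\mathrm{def}_pY$. Greedily select $g_1,\dots,g_r$ from $G$ to form a basis of $M/(pM+\langle Y\rangle)$. In this basis, $U$ is an $r\times qb$ matrix. Its row $i$ is $x_{g_i}+z_i$, where $z_i$ depends only on selectors of generators other than $g_1,\dots,g_r$.

Put $g_i$ into $G'$ if row $i$ lies in the span of the earlier rows. By Lemma 5, this has probability at most $(r/b)^q$. The other rows are independent, so $Y\cup U\cup G'$ spans $M/pM$. Doing this for all primes proves the claim. ∎

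**Lemma 7.** *Let $F$ be a list in $M$, let $B$ be a sublist with $qb$ members, and let $K$ be either $\{0\}$ or the set of all primes. Replace each $f\in F\setminus B$ by $f'=f+Bx_f$, with independent $(q,b)$-selectors $x_f$. Call $f$ bad if $f'$ depends on the earlier replaced vectors in some characteristic $p\in K$. Then*
$$\Pr[f\text{ is bad}]\le\sum_{p\in K}(\mathrm{nul}_pF/b)^q .$$
*The list $F'$ of the vectors $f'$ with $f$ not bad is independent in every characteristic in $K$. Together with $B$ and the bad $f$, it generates $\langle F\rangle$. Moreover, $\mathrm{nul}_pF'\le\mathrm{nul}_pF$ for all $p$.*

*Proof.* Fix $p$ and the list $E$ of earlier replaced vectors. Over the prime field of characteristic $p$, consider the set of all $x$ with $f+Bx\in\mathrm{span}\,E$. If it is nonempty, it is an affine subspace of dimension
$$|B|-\mathrm{rk}_p(B\cup E)+\mathrm{rk}_pE\le\mathrm{nul}_p(B\cup E).$$
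In that case $f$ depends on $B\cup E$, so $\mathrm{nul}_p(B\cup E)<\mathrm{nul}_pF$. Lemma 5 gives the probability bound. The other claims hold because the replacements are unimodular, and passing to a sublist does not increase nullity. ∎

**One Round.** We now combine these two operations.

**Proposition 2.** *Let $M$ have rank $n\ge k^{3/4}$ and a generating list $G$ of weight at most $\sigma\le S$. Put $L=\sqrt{\ln(\omega/n)}$ and $\eta=e^{-L}$. With probability at least $1/3$, the construction below yields a primitive list $P'$ in $M$ of weight $O(L^2\sigma)$, together with a generating list of $M/\langle P'\rangle$ of weight at most $\eta\sigma$. This quotient then has rank at least $\eta^2n$.*

*Proof.* Since $8\log k\le\omega/n\le\omega$, the number $L$ is large and $1/\eta=k^{o(1)}$. Put
$$r=\lceil\eta^4n\rceil,\qquad b_0=\lceil\eta^3n\rceil,\qquad b_1=\lceil\eta^2n\rceil,\qquad q=\lceil3L\rceil .$$
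Then $r\ge k^{0.7}$, and hence $\omega\le r^2$. Note that $\omega/n=\eta^{-L}$. Thus, if $b\ge b_0$ and nonnegative numbers $s_p\le\sqrt\eta\,b$ sum to at most $\omega$, then
$$\sum_p(s_p/b)^q\le\frac{\omega}{b}\,\eta^{(q-1)/2}\le\eta^{-L-3+(q-1)/2}\le\eta^2.\tag{4}$$

*Step 1: A rational basis with small deficiencies.* For $i=1,\dots,n-r$, let $y_i$ be the sum of a random sublist of $G$. Each generator is included independently with probability $\theta_i=4L/(n-i+1)\le1/2$.

In any characteristic, and given the past, Lemma 5 shows that $y_i$ depends on its predecessors with probability at most $(1-\theta_i)^{n-i+1}\le\eta^4$. By the Chernoff bound, the nullity of the $y_i$ reaches $6r$ with probability at most $2^{-6r}$. So, with probability $1-o(1)$, it is below $6r$ in characteristic zero and modulo all primes $p\le2^r$.

The expected weight of all $y_i$ is at most $4L\ln(n/r)\,\sigma\le16L^2\sigma$. That of the first $\lceil n/2\rceil$ is at most $8L\sigma$. With probability at least $1/2$, the nullity bounds hold and these two weights are at most $100L^2\sigma$ and $50L\sigma$. Assume this.

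Take a maximal rationally independent sublist of the $y_i$, and extend it by members of $G$ to a rational basis $Y$. Then $w(Y)=O(L^2\sigma)$. For primes $p\le2^r$, we have $\mathrm{def}_pY\le r+6r+6r=13r$. For larger primes, (3) gives $\mathrm{def}_pY\le\omega/r\le r$.

Put $\lambda=400L\sigma/n$. At most $n/8$ of the first $\lceil n/2\rceil$ vectors $y_i$ have norm above $\lambda$. So at least $n/4$ members of $Y$ have norm at most $\lambda$. We call them *light*.

*Step 2: Compression.* Apply Lemma 6 with $(q,b_0)$-selectors. By (3) and (4), $\mathbb E\,w(G')\le\eta^2\sigma$. The list $F=Y\cup U$ has at most $2n$ members and weight $O(L^2\sigma)$. In every characteristic,
$$\mathrm{nul}_pF\le13r+qb_0\le\sqrt\eta\,b_1 .\tag{5}$$

*Step 3: Rational dependencies.* Apply Lemma 7 to $F$ with $K=\{0\}$, with $(4,b_1)$-selectors, and with a list $B$ of light vectors. By (5), each vector is bad with probability at most $\eta^2$. Each norm grows by at most $4\lambda$, so the resulting list $F'$ has weight $O(L^2\sigma)$. By Markov's inequality, with probability $1-o(1)$ it contains at least $n/8\ge qb_1$ vectors of norm at most $5\lambda$. Let $B'$ consist of $qb_1$ of them.

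*Step 4: Dependencies modulo primes.* The list $F'$ is rationally independent, so it satisfies (3). It also inherits the bound (5). Apply Lemma 7 to $F'$ and $B'$, with all primes and with $(q,b_1)$-selectors. By (4), each vector is bad with probability at most $\eta^2$. The resulting list $P'$ is primitive, and
$$w(P')\le w(F')+5q\lambda n=O(L^2\sigma).$$

Since $|P'|\le n-|B'|$, the quotient $M/\langle P'\rangle$ has rank at least $\eta^2n$. It is generated by $G'$, $B$, $B'$, and the bad vectors of Steps 3 and 4. Their expected total weight is $O(\eta^2L^2\sigma)=o(\eta\sigma)$. Markov's inequality completes the proof. ∎

**The Remaining Vectors.** Once the generators are very light, we can afford to add one vector at a time.

**Lemma 8.** *Let $M$ have rank $c\ge18$ and a generating list $G$ of weight at most $\sigma\le S$. With probability at least $1/2$, the construction below gives a primitive vector of $M$ whose norm is $O(\sigma\log k/c)$ if $c-1\ge2\ln(12\omega)$, and $O(\sigma k^{1/16})$ otherwise.*

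*Proof.* Choose rationally independent $g_1,\dots,g_c$ in $G$, with $g_1$ the shortest of them. Then $\|g_1\|\le\sigma/c$. Let $y=\sum_{g\in G\setminus\{g_1\}}x_g\,g$ with independent, identically distributed integers $x_g$, specified below. Let $\alpha_p$ be the largest probability of a residue class of $x_g$ modulo $p$.

Put $y^*=y$ if $y,g_2,\dots,g_c$ are rationally independent, and $y^*=y+g_1$ otherwise. In a basis of $M$, let
$$\Delta_0=\det(g_1,\dots,g_c),\qquad\Delta=\det(y^*,g_2,\dots,g_c).$$
Both are nonzero, and by (3) each has at most $\omega$ prime factors. Neither $\Delta$ nor the choice between $y$ and $y+g_1$ depends on the coefficients of $g_2,\dots,g_c$.

If $y^*$ is not primitive, it vanishes modulo some prime $p$ dividing $\Delta$. We distinguish two kinds of primes.

- Let $p$ divide $\Delta_0$. The list $G\setminus\{g_1\}$ has rank at least $c-1$ modulo $p$. So $y$ or $y+g_1$ vanishes modulo $p$ with probability at most $2\alpha_p^{c-1}$.
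- For the other primes, fix all coefficients except those of $g_2,\dots,g_c$. This fixes $\Delta$. Since $g_2,\dots,g_c$ are independent modulo $p$, the probability is at most $\alpha_p^{c-1}$ for each such prime factor of $\Delta$.

Hence, we fail with probability at most three times the sum of the $\omega$ largest values $\alpha_p^{c-1}$.

If $\theta=\ln(12\omega)/(c-1)\le1/2$, let $x_g\in\{0,1\}$ have mean $\theta$. Then $\alpha_p=1-\theta$, and we fail with probability at most $1/4$. Also, $\mathbb E\|y^*\|\le(\theta+1/c)\sigma$, and four times this bound is exceeded with probability at most $1/4$.

Otherwise, let $x_g$ be uniform on $\{0,\dots,X-1\}$ with $X=\lceil k^{1/16}\rceil$. Then $\|y^*\|\le X\sigma$ and $\alpha_p\le1/p+1/X\le\max\{3/(2p),3/X\}$. We fail with probability at most $3\sum_p(3/(2p))^{17}+3\omega(3/X)^{17}<1/2$. ∎

*Proof of Theorem 2.* We first keep the assumption that nonzero vectors have norm at least $S/k^6$. Start with $P=\emptyset$, rank $n_0=k$, and $\sigma_0=S$. While $\sigma_i>Sk^{-1/8}$, apply Proposition 2, append $P'$ to $P$, and set $\sigma_{i+1}=\eta\sigma_i\le\sigma_i/2$.

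By induction, the rank $n_i$ of the quotient satisfies $n_i\ge k(\sigma_i/S)^2$. So $n_i\ge k^{3/4}$ holds whenever we apply the proposition. The weight added to $P$ is
$$O\Bigl(\sum_i\sigma_i\ln\frac{\omega}{n_i}\Bigr)=O\Bigl(\sum_i\sigma_i\bigl(\log\log k+\log\tfrac{S}{\sigma_i}\bigr)\Bigr)=O(S\log\log k).$$

Now the generators have weight at most $\sigma=Sk^{-1/8}$. Keep them, and apply Lemma 8 until the quotient has rank at most 17. This adds weight $O(\sigma\log^2k+\sigma k^{1/16}\log k)=O(S)$. Lemma 4 completes the basis at the loss of a constant factor.

Next, we remove the assumption. Suppose that a shortest nonzero vector $v$ has norm below $S/k^6$. Pass to $\Lambda/\langle v\rangle$, equipped with the quotient norm modulo $\mathbb Rv$. Its generators still weigh at most $S$. Each of its vectors has a lift that is longer by at most $\|v\|/2$. Lifting a basis and adding $v$ thus costs at most $S/k^5$. Repeat this until the assumption holds for the current rank, or the rank is zero. The total cost is at most $\sum_jS/j^5=O(S)$.

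In the algorithmic statement, the assumption holds from the start, and the norm bounds keep all entries polynomially bounded. There are $O(\log k)$ rounds, and each lengthens the generating list by $O(k)$. Ranks, indices, and quotients are obtained from Hermite normal forms. Every random construction succeeds with constant probability, so we check its outcome and repeat it if necessary.

Lemmas 6 and 7 refer to the prime divisors of an index $\nu\le2^\omega$, but no factoring is needed. Run Gaussian elimination modulo $\nu$. Whenever a nonzero entry is not a unit, split the modulus by a gcd and restart with both factors. There are at most $\omega$ splits. An elimination that finishes is correct for every prime divisor of its modulus. ∎

By (1), the output of Theorem 1 meets the hypothesis of the algorithmic part of Theorem 2. This proves our main result.

**Theorem 3.** *For every connected digraph with nonnegative rational weights, a Las Vegas algorithm computes in expected polynomial time a basis of $\Lambda(D)$, consisting of integer circulations, whose weight is*
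$$O\bigl(\sqrt{\log k}\,(\log\log k)^{3/2}\bigr)\,\mathrm{OPT}.$$

By Proposition 1, this basis gives an exact PESP formulation with $k$ integer variables.

## 5 Lattices without Short Bases

We now show that Theorem 2 is tight. In our construction, any few generators vanish modulo a common prime, whereas a basis has little room for such vectors. The lattices are not claimed to be cycle lattices.

**Theorem 4.** *For infinitely many $k$, there is a lattice of rank $k$ with the $\ell_1$-norm that has a generating list of some weight $S$, but whose bases all have weight $\Omega(S\log\log k)$.*

*Proof.* Let $d$ be large and $s=2^d-1$. Index the first $s$ primes as $p_\xi$ by the nonzero $\xi\in\mathbb F_2^d$. Let $\Pi$ be their product, and put $R=\Pi^{10}$ and $n=\Pi^{100}$. Then $\log\log n=O(d)$. Choose a multiple $m$ of $2^{d-1}$ with
$$\Bigl(1-\frac1{4s}\Bigr)n\le m\le\Bigl(1-\frac1{8s}\Bigr)n .$$

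Take $2m$ indices $j$, divided equally among *types* $t_j\in\mathbb F_2^d$. Call $j$ *active* for $p_\xi$ if $\xi\cdot t_j=1$. Each of our primes has exactly $m$ active indices. Let $\Pi_j$ be the product of those of our primes for which $j$ is inactive, and put $q_j=R/\Pi_j\ge\Pi^9$.

Draw $v_j\in\{0,1\}^n$ with independent entries of mean $q_j/n$. Let $\Lambda$ be generated by the vectors $\Pi_jv_j$. We claim that, with probability $1-o(1)$:

1. Each $v_j$ has between $3q_j/4$ and $2q_j$ ones.
2. Any two of the $v_j$ have at most two ones in common.
3. For each of our primes $p$, every combination over $\mathbb F_p$ of active $v_j$ with more than $\Pi^5$ nonzero coefficients has more than $dR$ nonzero entries.

Property 1 follows from the Chernoff bound. Property 2 fails with probability at most $4n^2(R^2/n)^3=o(1)$.

For Property 3, fix a combination with $h>\Pi^5$ nonzero coefficients. Its entries are independent. If $x\in\{0,1\}$ has mean $\theta\le1/2$ and $a\not\equiv0\pmod p$, then $|\mathbb E\,e^{2\pi iax/p}|\le e^{-\theta/p^2}$. By Fourier inversion and $p\le\Pi$, each entry vanishes with probability at most
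$$\frac1p+\Bigl(1-\frac1p\Bigr)e^{-\beta},\qquad\text{where }\beta=\frac{hR}{\Pi^3n}.$$

Suppose that $\beta\le\ln n$. Then an entry is nonzero with probability at least $\beta/(4\ln n)$. The expected number of nonzero entries is at least $h\Pi^7/(4\ln n)\ge2dR$. So the combination violates Property 3 with probability at most $\exp(-h\Pi^7/(32\ln n))$. There are at most $n^{2h}$ such combinations.

Suppose that $\beta>\ln n$. Then the probability of a violation is at most $n^{dR}(1/p+1/n)^{n-dR}\le(np)^{dR}e^pp^{-n}$. There are at most $p^m\le p^{n-n/(8s)}$ combinations. In both cases, the union bound over all combinations and primes is $o(1)$.

Fix vectors with these three properties. The generators weigh $S\le4nR$. Modulo $p$, the inactive generators vanish, and the active ones are nonzero multiples of their $v_j$. These $v_j$ are independent. Indeed, a dependency would have at most $\Pi^5$ terms by Property 3, and each term would have a private coordinate by Properties 1 and 2.

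So the image of $\Lambda$ in $\mathbb F_p^n$ has dimension $m$, and the rank $k$ lies between $m$ and $n$. In any basis, at most $k-m\le n/(4s)$ members lie in $p\mathbb Z^n$. Hence, at least $m-n/4\ge n/2$ members are nonzero modulo all $s$ primes.

Let $z$ be such a member. We show $\|z\|_1\ge dR/2$, and may assume $\|z\|_1\le dR$. For each of our primes $p$, write $z$ modulo $p$ as a combination of active $v_j$, with nonzero coefficients on a set $J_p$. Then $1\le|J_p|\le\Pi^5$ by Property 3.

Put $J=\bigcup_pJ_p$, so $|J|\le\Pi^6$. If $|J|<d$, some nonzero $\xi$ is orthogonal to all types in $J$, which makes $J_{p_\xi}$ empty. Thus $|J|\ge d$.

For $j\in J$, at least $3q_j/4-2\Pi^6\ge q_j/2$ coordinates lie in the support of $v_j$ and in no other support from $J$. At such a coordinate, $z$ is nonzero modulo any $p$ with $j\in J_p$. It vanishes modulo every prime for which $j$ is inactive. So its absolute value is at least $\Pi_j$. Summation gives $\|z\|_1\ge|J|R/2\ge dR/2$.

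Every basis therefore weighs at least $ndR/4\ge dS/16$, and $d=\Omega(\log\log k)$. ∎

## 6 Conclusions

The weight of a compact cycle formulation of the PESP can be approximated within essentially the square root of the previous ratio, provided that circulations are admitted as basis members. Asking for a basis instead of a generating set costs a factor of only $O(\log\log k)$, and this is tight for general lattices. The results are asymptotic. Our constants are large, and we make no claim about solver times or about approximating the width itself.

Three questions remain. Can a short generating set be converted into a comparably short basis of *simple* cycles? An efficient conversion with loss $o(\sqrt{\log k/\log\log k})$ would, by Theorem 1, give a sublogarithmic ratio for integral cycle bases in the original sense of [9]. Is the loss in Theorem 2 bounded by a constant for cycle lattices? Finally, we do not know whether the exponent $1/2$ in Theorem 1 can be lowered.
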